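\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\title{A Plancherel-Rotach formula for average characteristic polynomials of Ginibre products, uniform in the number and the dimensions of the factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract} An oscillatory formula of Plancherel-Rotach type is proved for the average characteristic polynomial of \(Y^{\ast}Y\), where \(Y\) is a product of \(r\) independent rectangular complex Ginibre matrices with smallest dimension \(n\). The constants in the error bound are absolute, so the number of factors and their dimensions may depend on \(n\) in any way. The formula holds on the interval of zeros, apart from two end pieces containing a bounded number of zeros. Near the \(k\)-th zero the error in amplitude and phase is \(O(1/\min(k,n+1-k))\), and this order is best possible for the phase. The cosine known from the case of fixed parameters is replaced by a Jacobi theta function. For square factors the transition between the two takes place in the bulk when \(r\) is proportional to \(n\). As an application, all but a bounded number of the zeros are located individually, with the same uniformity.

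\section{Introduction}

Products of independent random matrices have two classical limits. In the first the dimensions grow and the number of factors is fixed; in the second, which leads to Lyapunov exponents, these roles are exchanged. This paper describes the average characteristic polynomials of Gaussian products by one formula in which no relation between these parameters is assumed.

Let \(n,r\in\mathbb{N}\), let \(\nu_0=0\) and \(\nu_1,\ldots,\nu_r\in\mathbb{N}_0\), and let \(X_j\) be independent matrices of size \((n+\nu_j)\times(n+\nu_{j-1})\) with independent standard complex Gaussian entries. For \(Y=X_r\cdots X_1\) it is known from \cite{AIK}, \cite{KZ} that the expectation of \(\det(x-Y^{\ast}Y)\) equals \((-1)^n\prod_{j=1}^r(n+\nu_j)!\,F_n(x)\), where
\begin{equation}\label{DefF}
F_n(x)=\sum_{k=0}^n\binom{n}{k}\frac{(-x)^k}{\Gamma(k+\nu_1+1)\cdots\Gamma(k+\nu_r+1)}.
\end{equation}
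From now on we allow arbitrary real \(\nu_1,\ldots,\nu_r\geq0\).

For fixed \(r\) and fixed integers \(\nu_j\), Neuschel \cite{N} showed that on the interval \((0,(r+1)^{r+1}/r^r)\) the polynomial \(F_n(n^rx)\) is an explicit amplitude times \(\cos(\cdots)+o(1)\), and deduced that the zeros follow the Fuss-Catalan law. Neuschel and Stivigny \cite{NS} obtained the analogue with one truncated unitary factor, and Van Assche \cite{VA1} found the Mehler-Heine limit at the origin, in both cases for fixed parameters. Limiting zero distributions for wider hypergeometric families are derived in \cite{MMP} and \cite{VA2}. The zeros for fixed \(n\) and \(r\to\infty\) were studied by Fujie and Ueda \cite{FU}. For the correlation kernel of the singular values, Liu, Wang and Zhang \cite{LWZ} proved sine and Airy limits for fixed parameters. Akemann, Burda and Kieburg \cite{ABK} and Liu, Wang and Wang \cite{LWW} discovered that the kernel has a transition when \(r\) is proportional to \(n\), and the critical bulk kernel can be written with a theta function. Theta functions are also known to appear in Plancherel-Rotach asymptotics of \(q\)-orthogonal polynomials (see, e.g., \cite{IZ}, \cite{LW}). We are not aware of an earlier strong asymptotic formula for \(F_n\) that is uniform in \(r\) and the \(\nu_j\).

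To state the result, put \(N=n+1\). For \(z=u+iy\) with \(y>0\) let \(\theta_j=\arg(z+\nu_j)\) and \(\beta=-\arg(N-z)\), all in \((0,\pi)\). By Lemma \ref{Saddle}, the \(x>0\) for which the system
\begin{equation}\label{SE}
\prod_{j=0}^r(z+\nu_j)=x(z-N),\qquad \beta+\sum_{j=0}^r\theta_j=\pi
\end{equation}
has a solution form an interval \((x_-,x_+)\), and the solution \(z=z(x)\) is unique. We define
\begin{align}
\cN&=\frac1\pi\Big(N\beta+ry-\sum_{j=1}^r\nu_j\theta_j\Big), & K&=\min(\cN,N-\cN),\label{DefN}\\
B&=\frac1{N-z}+\sum_{j=0}^r\frac1{z+\nu_j}, & \chi&=\pi\cN-\frac12\arg B.\label{DefB}
\end{align}
The function \(\cN\) increases from \(0\) to \(N\), and \(K\) is, up to a bounded error, the smaller of the numbers of zeros on the two sides of \(x\). The oscillation is described by
\begin{equation}\label{DefTheta}
\Theta(\chi,y)=\sum_{m=0}^\infty(-1)^me^{-2\pi m(m+1)y}\sin\big((2m+1)\chi\big)=\tfrac12e^{\pi y/2}\,\vartheta_1(\chi\,|\,2iy).
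\end{equation}
Our main result, Theorem \ref{PRA}, states that there are absolute constants \(K_0\) and \(C\) such that
\begin{equation}\label{PR1}
F_n(x)=(1+\delta)\,A(x)\,\Theta(\chi+\varepsilon,y),\qquad |\delta|+|\varepsilon|\leq\frac CK,
\end{equation}
whenever \(K\geq K_0\). The amplitude \(A\) is given in terms of gamma functions, and up to a factor \(\exp O(K^{-1}+rK^{-3})\) it equals the elementary expression
\begin{equation}\label{DefA0}
A_0(x)=\frac{2\,n!}{(2\pi)^{(r+1)/2}\sqrt{x|B|}}\;
\frac{\exp\big\{N+ru+\nu_1+\cdots+\nu_r+\frac{\pi}{24y}\big\}}{|N-z|^N\prod_{j=1}^r|z+\nu_j|^{\nu_j}}.
\end{equation}

For fixed parameters, (\ref{PR1}) gives the formula of \cite{N} with \(O(1/n)\) in place of \(o(1)\). Beyond that, it allows \(r\) and each \(\nu_j\) to grow at any rate, and it remains valid up to a bounded number of zeros from either end of the spectrum, whether that end is hard or soft. These last zeros and the exterior of the interval are not treated. In Theorem \ref{Square} we specialize to square factors, where the cosine law persists in the bulk for \(r=o(n)\) and changes for \(r\) of order \(n\). In Theorem \ref{Zeros} we show that the \(k\)-th smallest zero \(x_k\) satisfies
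\[\chi(x_k)=k\pi+O\Big(\frac1{\min(k,N-k)}\Big)\]
as soon as \(\min(k,N-k)\) exceeds an absolute constant.

The proof in \cite{N} uses an \(r\)-fold integral. We start instead from the one-dimensional Mellin-Barnes representation of \cite{KZ}, whose integrand also underlies \cite{LWZ} and \cite{LWW}. The vertical line through the saddle point, which we use as a barrier, is one of the contours of \cite{LWZ}. The uniformity comes from the observation that the derivative of the phase function is univalent in the upper half-plane. Koebe's theorems then control the paths of steepest descent by constants that do not depend on any parameter.

\section{Auxiliary Results}

The letters \(c,C\) denote positive absolute constants which may change from line to line, and constants implied by \(O\) and \(\asymp\) are absolute unless stated otherwise. Logarithms and arguments are principal, \(\HH\) is the upper half-plane, and \(w=t+is\). For \(x>0\) let
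\begin{equation}\label{Defh}
h(w)=\frac{x^w}{\Gamma(N-w+\frac12)\prod_{j=0}^r\Gamma(w+\nu_j+\frac12)},\qquad I(w)=\frac{h(w)}{\cos\pi w}.
\end{equation}
We write Stirling's formula as \(\log\Gamma(\zeta+\frac12)=\frac12\log2\pi+E(\zeta)+J(\zeta)\), where \(E(\zeta)=\zeta\log\zeta-\zeta\) and \(\log\Gamma\) is the usual analytic branch, and we put
\[\Phi(w)=E(N-w)+\sum_{j=0}^rE(w+\nu_j),\qquad R(w)=J(N-w)+\sum_{j=0}^rJ(w+\nu_j),\]
\[S(w)=(\log x+i\pi)w-\Phi(w),\qquad U=\Re S,\qquad c_\ast=(2\pi)^{-(r+2)/2}.\]
The functions \(\Phi,R,S\) are holomorphic off \((-\infty,0]\cup[N,\infty)\), and \(U\) extends continuously from \(\HH\) to the real line. In \(\HH\) we have
\begin{equation}\label{Stirling}
h(w)e^{i\pi w}=c_\ast e^{S(w)-R(w)},\qquad I(w)=\frac{2c_\ast e^{S(w)-R(w)}}{1+e^{2\pi iw}}.
\end{equation}
Moreover, \(\Phi'(w)=\sum_{j=0}^r\log(w+\nu_j)-\log(N-w)\). Hence \(\Im\Phi'\) is a positive harmonic function in \(\HH\), and
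\begin{equation}\label{Us}
\partial_sU=\Im\Phi'-\pi.
\end{equation}
The system (\ref{SE}) says exactly that \(S'(z)=0\), and then \(B=\Phi''(z)\).

\begin{lemma}\label{Gamma}
\begin{enumerate}
\item[(a)] We have \(F_n(x)=n!\,x^{-1/2}\,\Sigma\), where
\[\Sigma=\sum_{k=0}^n(-1)^kh(k+\tfrac12)=\Im\int_{\mathcal C}I(w)\,dw\]
for every path \(\mathcal C\) running through \(\HH\) from a point of \((-\infty,0]\) to a point of \([N,\infty)\).
\item[(b)] The function \(|h(t+is)|\) is nondecreasing in \(s\geq0\), and its logarithm is concave in \(t\in[0,N]\).
\item[(c)] If \(t\notin(0,N)\) and \(0\leq s\leq s'\), then \(|I(t+is)|\leq\cosh(\pi s')\,|I(t+is')|\).
\item[(d)] We have \(|R(w)|\leq C\,\Im\Phi'(w)/s\) for \(s\geq1\), and \(h(t)\geq c_\ast e^{U(t)}\) for \(0\leq t\leq N\).
\end{enumerate}
\end{lemma}
\begin{proof}
The reflection formula gives
\begin{equation}\label{Iexact}
I(w)=\frac{x^w}{\pi\prod_{k=0}^n(k+\frac12-w)\prod_{j=1}^r\Gamma(w+\nu_j+\frac12)}.
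\end{equation}
So the only poles of \(I\) are \(k+\frac12\), \(0\leq k\leq n\), with residues \(-(-1)^kh(k+\frac12)\). Closing \(\mathcal C\) by its mirror image proves (a).

By the Weierstrass product, \(|1/\Gamma(t+is)|\) is nondecreasing in \(s\geq0\). This gives the first claim in (b). It also gives (c), by (\ref{Iexact}) and \(\prod_{k\geq0}(1+s'^2/(k+\frac12)^2)=\cosh\pi s'\). Next let \(\psi=\Gamma'/\Gamma\). The harmonic function \(\Re\psi'(\zeta+\frac12)\) equals \(\pi^2/(2\cosh^2\pi s)\) at \(\zeta=is\) and tends to \(0\) at infinity in \(\Re\zeta\geq0\). It is therefore positive in this half-plane, which proves the concavity.

For (d) we use the standard estimate (see \cite{NIST}, Section 5.11)
\begin{equation}\label{J}
J(\zeta)=-\frac1{24\zeta}+O(|\zeta|^{-3}),\qquad \Re\zeta\geq0,\ |\zeta|\geq1,
\end{equation}
and the reflection formula in the form \(J(\zeta)=-J(-\zeta)-\log(1+e^{2\pi i\zeta})\), \(\zeta\in\HH\). Together they give \(|J(\zeta)|\leq C|\arg\zeta|/|\Im\zeta|\) for \(|\Im\zeta|\geq1\), and summation yields the bound for \(R\). Finally, \(J''(t)=\sum_{k\geq0}(t+k+\frac12)^{-2}-1/t<0\) for \(t>0\), and \(J(t)\to0\) as \(t\to\infty\). So \(J<0\) on \((0,\infty)\), which proves the last claim.
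\end{proof}

The next lemma is the source of the uniformity.

\begin{lemma}\label{Univalent}
The function \(\Phi'\) is univalent in \(\HH\). For \(z=u+iy\in\HH\), \(w\in\HH\) and \(0<\lambda\leq1\) we have
\begin{align}
|\Phi''(w)|&\leq12\,|\Phi''(z)| &&\text{if } |w-z|\leq y/2,\label{Koebe1}\\
|\Phi'(w)-\Phi'(z)|&\geq\tfrac14\lambda y\,|\Phi''(z)| &&\text{if } |w-z|\geq\lambda y.\label{Koebe2}
\end{align}
\end{lemma}
\begin{proof}
From \(\Phi''(w)=(N-w)^{-1}+\sum_{j=0}^r(w+\nu_j)^{-1}\) and \(\nu_j\geq\nu_0=0\) we obtain
\begin{equation}\label{Pick}
\Im\big(w\Phi''(w)\big)\geq\frac{Ns}{|N-w|^2}>0,\qquad \Im\big((w-N)\Phi''(w)\big)\geq\frac{Ns}{|w|^2}.
\end{equation}
By the first inequality, the derivative of \(\zeta\mapsto\Phi'(e^\zeta)\) has positive imaginary part in the convex domain \(0<\Im\zeta<\pi\). Integration along segments shows that this map is injective. Now (\ref{Koebe1}) is Koebe's distortion theorem for the disc \(|w-z|<y\). The bound (\ref{Koebe2}) follows from injectivity and the one-quarter theorem for the disc \(|w-z|<\lambda y\) (see \cite{Duren}, Chapter 2).
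\end{proof}

\begin{lemma}\label{Saddle}
\begin{enumerate}
\item[(a)] The set \(\{w\in\HH:\Im\Phi'(w)\leq\pi\}\) is bounded. The \(x>0\) for which (\ref{SE}) is solvable form an interval \((x_-,x_+)\), and the solution is unique. On this interval \(\cN\) increases from \(0\) to \(N\), and \(x\,\cN'(x)=y/\pi\).
\item[(b)] We have \(\Re B>0\) and \(|B|\leq\pi/y\).
\item[(c)] Let \(u^\ast\) be the point of \([0,N]\) nearest to \(u\). Then \(U\geq U(z)\) on the half-line \(\{u+is:s\geq0\}\) and on the real segment between \(u\) and \(u^\ast\).
\item[(d)] If \(\theta_0+\beta\geq c_0>0\), then \(K\leq C(c_0)\,|B|y^2\), where \(C(c_0)\) depends only on \(c_0\).
\item[(e)] If \(\theta_0+\beta\leq\frac1{10}\), then \(\rho=\min(u,N-u)\) is positive and \(\cN=u+O(y^2/\rho)\).
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with some identities. At a solution of (\ref{SE}) we have \(S(z)=z\Phi'(z)-\Phi(z)\), that is,
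\begin{equation}\label{Svalue}
S(z)=N+rz-N\log(N-z)+\sum_{j=1}^r\nu_j\big(1-\log(z+\nu_j)\big),\qquad \Im S(z)=\pi\cN.
\end{equation}
Let \(\eta(\theta)=1-\theta\cot\theta\) and \(\omega=\theta_1+\cdots+\theta_r=\pi-\theta_0-\beta\). We insert \(N=u+y\cot\beta\) and \(\nu_j=y\cot\theta_j-u\) into (\ref{DefN}) and use \(\eta(\pi-\theta)=\eta(\theta)+\pi\cot\theta\). This gives
\begin{gather}
\pi\cN=\pi u+y\Big(\sum_{j=0}^r\eta(\theta_j)-\eta(\beta)\Big)=y\Big(\eta(\beta+\omega)-\eta(\beta)+\sum_{j=1}^r\eta(\theta_j)\Big),\label{eta1}\\
\pi(N-\cN)=y\Big(\eta(\theta_0+\omega)-\sum_{j=0}^r\eta(\theta_j)\Big).\nonumber
\end{gather}
On \([0,\pi)\) the function \(\eta(\theta)=\theta^2/3+\cdots\) has a power series with nonnegative coefficients, so it is increasing, convex and superadditive. Hence
\begin{equation}\label{eta2}
0\leq\pi\cN\leq2y\,\omega\,\eta'(\pi-\theta_0),\qquad 0\leq\pi(N-\cN)\leq y\,\omega\,\eta'(\pi-\beta).
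\end{equation}

(a) We have \(\Im\Phi'(w)-\pi=\sum_{j=0}^r\arg(w+\nu_j)-\arg(w-N)\). Each quotient \(\arg(w+\nu_j)/\arg(w-N)\) tends to \(1\) as \(w\to\infty\) in \(\HH\), which proves the boundedness. On the ray \(\arg(w-N)=\pi-\beta\), each \(\arg(w+\nu_j)\) increases from \(0\) to \(\pi-\beta\) with positive derivative. So the ray contains exactly one point \(z\) with \(\Im\Phi'(z)=\pi\), and this point depends smoothly on \(\beta\in(0,\pi)\). By Lemma \ref{Univalent}, \(\log x=\Re\Phi'(z)\) is an injective continuous function of \(\beta\). This gives the interval and the uniqueness. Since \(S'(z)=0\), the derivative of \(S(z(x))\) with respect to \(\log x\) is \(z\), so \(x\,\cN'(x)=y/\pi\). By the boundedness, \(y\to0\) as \(\beta\to0\) or \(\beta\to\pi\). In the first case \(0\leq\pi\cN\leq N\beta+ry\to0\), and in the second case \(\cN\to N\) by (\ref{eta2}).

(b) We have \(yB=e^{i\beta}\sin\beta+\sum_{j=0}^re^{-i\theta_j}\sin\theta_j\), so \(y|B|\leq\pi\). Repeated use of the identity
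\[\sin2\theta+\sin2\theta'-\sin2(\theta+\theta')=4\sin\theta\sin\theta'\sin(\theta+\theta')\]
shows that \(\sum_{j=0}^r\sin2\theta_j>\sin2(\pi-\beta)\), which means \(\Re B>0\).

(c) By (b), \(\partial_s\Im\Phi'=\Re\Phi''\) is positive at every point of \(\HH\) where \(\Im\Phi'=\pi\). Thus on the vertical half-line through \(z\) the function (\ref{Us}) is negative below \(z\) and positive above \(z\). This proves the first claim, and in particular \(U(u)\geq U(z)\). If \(u>N\), the boundary values of \(S'\) on \((N,u]\) are real. They do not vanish, by (\ref{Koebe2}), and they tend to \(-\infty\) at \(N\). So \(U\) decreases on \([N,u]\). If \(u<0\), then \(\theta_0>\pi/2\), which forces \(\theta_j<\pi/2\) and \(u+\nu_j>0\) for \(j\geq1\). Then the boundary values of \(S'\) on \([u,0)\) are real, do not vanish, and tend to \(+\infty\) at \(0\). So \(U\) increases on \([u,0]\).

(d) The triangle with vertices \(0,N,z\) has angles \(\theta_0,\beta,\omega\), so \(Ny=|z||N-z|\sin\omega\). Hence (\ref{Pick}) gives
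\[|B|y^2\geq y\sin\omega\,\max(\sin\theta_0,\sin\beta).\]
Here \(\omega\leq\pi-c_0\), and one of the angles \(\theta_0,\beta\), say \(\theta\), is at least \(c_0/2\). Both \(\omega/\sin\omega\) and \(\eta'(\pi-\theta)/\sin\theta\) are then bounded in terms of \(c_0\), and the claim follows from (\ref{eta2}).

(e) We have \(\theta_j\leq\theta_0\leq y/\rho\) and \(\beta\leq y/\rho\), and these angles add up to \(\pi\). So the claim follows from the first identity in (\ref{eta1}) and \(\eta(\theta)=O(\theta^2)\).
\end{proof}

We need Laplace's method in the following scale-free form.

\begin{lemma}\label{Laplace}
Let \(f\) be holomorphic in \(|t|<L\) with \(f(0)=f'(0)=0\) and \(f''(0)=\mu\). Suppose that \(\Re\mu\geq|\mu|/2\), \(|\mu|L^2\geq1\) and \(|f''|\leq C_1|\mu|\). Then there is \(c_1\in(0,\frac12]\) such that, with \(l=c_1L\), we have \(\Re f(t)\geq|\mu|t^2/8\) on \([-l,l]\) and
\[\int_{-l}^le^{-f(t)}dt=\sqrt{\frac{2\pi}\mu}\Big(1+O\Big(\frac1{|\mu|L^2}\Big)\Big).\]
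Here \(c_1\) and the implied constant depend only on \(C_1\).
\end{lemma}
\begin{proof}
Cauchy's estimates give \(f(t)=\mu t^2/2+\mu_3t^3+O(|\mu|t^4/L^2)\) for \(|t|\leq L/2\), with \(\mu_3=O(|\mu|/L)\). Choose \(c_1\) so that \(|f(t)-\mu t^2/2|\leq|\mu|t^2/8\) on \([-l,l]\). On this interval the bound for \(\Re f\) holds, and
\[e^{-f(t)}=e^{-\mu t^2/2}(1-\mu_3t^3)+O\big(L^{-2}(|\mu|t^4+|\mu|^2t^6)e^{-|\mu|t^2/8}\big).\]
The odd term drops out on integration.
\end{proof}

Finally, we recall two classical formulae for the function (\ref{DefTheta}), the triple product and the imaginary transformation (see \cite{NIST}, Chapter 20). With \(q=e^{-2\pi y}\) they read
\begin{gather}
\Theta(\chi,y)=P(\chi)\sin\chi,\qquad P(\chi)=\prod_{m\geq1}(1-q^{2m})(1-2q^{2m}\cos2\chi+q^{4m}),\label{Triple}\\
\sum_{k\in\mathbb Z}(-1)^k\exp\Big\{-\frac{\pi}{2y}\big(k+\tfrac12-v\big)^2\Big\}=2\sqrt{2y}\,e^{-\pi y/2}\,\Theta(\pi v,y).\label{Poisson}
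\end{gather}
Let \(\sigma(y)=P(0)=\prod_{m\geq1}(1-q^{2m})^3\). Then \(\sigma(y)\asymp1\) for \(y\geq1\), and differentiating (\ref{Poisson}) at \(v=0\) gives
\begin{equation}\label{sigma}
\sigma(y)\asymp y^{-3/2}e^{-\pi/(8y)},\qquad 0<y\leq1.
\end{equation}

\begin{lemma}\label{Absorb}
Let \(\chi\) and \(\Delta\) be real, \(y>0\), and \(|\Delta|\leq\lambda\sigma(y)\) with \(\lambda\leq\frac14\). Then \(\Theta(\chi,y)+\Delta=(1+\delta)\Theta(\chi+\varepsilon,y)\) for some \(\delta,\varepsilon\in[-2\lambda,2\lambda]\).
\end{lemma}
\begin{proof}
The function \(P\) is even, \(\pi\)-periodic and increasing on \([0,\pi/2]\). If \(|\sin\chi|\geq\frac12\), then \(|\Theta(\chi,y)|\geq\sigma(y)/2\) and we can take \(\varepsilon=0\). Otherwise we may assume \(|\chi|<\pi/6\). On \([-\pi/3,\pi/3]\) we have \(\partial_\chi\Theta\geq P(\chi)\cos\chi\geq\sigma(y)/2\), so we can take \(\delta=0\).
\end{proof}

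\section{Main Results}

We now prove the asymptotic formula. The quantities \(z=u+iy\), \(K\), \(B\) and \(\chi\) are those of (\ref{SE})--(\ref{DefB}), and \(h\) is defined in (\ref{Defh}).

\begin{theorem}[Uniform asymptotics of Plancherel-Rotach type]\label{PRA}
There are absolute constants \(K_0\) and \(C\) with the following property. Let \(n,r\in\mathbb N\), let \(\nu_1,\ldots,\nu_r\geq0\) be real, and let \(x\in(x_-,x_+)\) satisfy \(K\geq K_0\). Then there are real numbers \(\delta,\varepsilon\) with \(|\delta|+|\varepsilon|\leq C/K\) such that
\begin{equation}\label{PR2}
F_n(x)=(1+\delta)\,A(x)\,\Theta(\chi+\varepsilon,y),
\end{equation}
where
\[A(x)=2\,n!\,\sqrt{\frac{2\pi}{x|B|}}\;e^{-\pi y}M,\qquad M=\max_{-1\leq t\leq1}|h(z+t)|.\]
Moreover, the elementary amplitude (\ref{DefA0}) satisfies
\begin{equation}\label{AA0}
\Big|\log\frac{A(x)}{A_0(x)}\Big|\leq C\Big(\frac1K+\frac r{K^3}\Big).
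\end{equation}
\end{theorem}
\begin{proof}
Throughout, \(K\) is larger than a suitable absolute constant. By Lemma \ref{Gamma}(a) and Lemma \ref{Absorb}, formula (\ref{PR2}) follows if we find a real \(\chi'=\chi+O(1/K)\) with
\begin{equation}\label{Goal1}
\Sigma=2\sqrt{\frac{2\pi}{|B|}}\,e^{-\pi y}M\,\big(1+O(1/K)\big)\Big\{\Theta(\chi',y)+O\big(\sigma(y)/K\big)\Big\}.
\end{equation}
By (\ref{Svalue}), the estimate (\ref{AA0}) is equivalent to
\begin{equation}\label{Goal2}
\log M=\log c_\ast+U(z)+\pi y+\frac\pi{24y}+O\Big(\frac1K+\frac r{K^3}\Big).
\end{equation}
We distinguish three cases by means of an absolute constant \(c_0\leq\frac1{10}\), which is fixed in Case 1. In the first two cases \(\theta_0+\beta<c_0\), so that the saddle point is comparatively close to the poles of \(I\). We start with estimates common to these two cases; their constants do not depend on \(c_0\).

\medskip
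\emph{Preparation for \(\theta_0+\beta<c_0\).} Put \(\rho=\min(u,N-u)\) and \(\kappa=\pi/y\). Then \(y\leq\rho\tan c_0\leq\rho/8\). By Lemma \ref{Saddle}(e) we have \(K\leq C\rho\), so it suffices to prove (\ref{Goal1}) and (\ref{Goal2}) with \(\rho\) in place of \(K\). By (\ref{SE}),
\[\Phi''(u)=\frac1y\Big(\tan\beta+\sum_{j=0}^r\tan\theta_j\Big)=\kappa\big(1+O(y^2/\rho^2)\big),\qquad \kappa\leq\Phi''(u)\leq\frac{r+2}\rho.\]
For \(|w-u|\leq3\rho/4\), the real parts of \(w+\nu_j\) and \(N-w\) are at least a quarter of their values at \(u\). So in this disc \(\Phi''=O(\kappa)\), and \(R=-\Phi''/24+O(\kappa/\rho^2)\) by (\ref{J}). For \(|w-u|\leq\rho/2\), Cauchy's estimates give
\begin{equation}\label{Local}
\begin{gathered}
\Phi''(w)=\kappa\Big(1+O\Big(\frac{y+|w-u|}\rho\Big)\Big),\\
\Phi'''(w)=O(\kappa/\rho),\qquad R'(w)=O(\kappa/\rho),\qquad R''(w)=O(\kappa/\rho^2).
\end{gathered}
\end{equation}
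Since \(R(u)\) is real, we obtain in particular
\begin{equation}\label{Local2}
B=\kappa\big(1+O(y/\rho)\big),\qquad \chi=\pi u+O\big((y+y^2)/\rho\big),\qquad \Im R(z)=O(1/\rho),
\end{equation}
and also \(R(z)=-\kappa/24+O(1/\rho+\kappa/\rho^2)\). As \(\kappa/\rho^2\leq3r/\rho^3\), we see from (\ref{Stirling}) that (\ref{Goal2}) follows from
\begin{equation}\label{Goal3}
\log M=\log|h(z)|+O(1/\rho+\kappa/\rho^2).
\end{equation}

\medskip
\emph{Case 1: \(\theta_0+\beta<c_0\) and \(y\geq1\).} We integrate along the polygon with vertices \(0,\,iy,\,N+iy,\,N\). Let
\[p(t)=e^{i\pi t}\,\frac{h(z+t)}{h(z)}\quad(-u\leq t\leq N-u),\qquad p(t)=0\quad\text{otherwise}.\]
If \(c_0\) is small, (\ref{Local}) and (\ref{Local2}) show that Lemma \ref{Laplace} applies to \(f(t)=S(z)-S(z+t)\), with \(\mu=B\), \(L=\rho/4\) and an absolute \(C_1\). Here \(|\mu|L^2\asymp\rho^2/y\geq\rho\). Since \(\kappa\leq\pi\), we have for \(|t|\leq l\)
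\begin{equation}\label{p}
p(t)=e^{-f(t)}\Big(1+O\Big(\frac{\kappa|t|}\rho\Big)\Big),\qquad f(t)=\frac{\kappa t^2}2\Big(1+O\Big(\frac{y+|t|}\rho\Big)\Big),\qquad \Re f(t)\geq c\kappa t^2.
\end{equation}
In particular \(1\leq M/|h(z)|\leq1+O(1/\rho)\), which proves (\ref{Goal3}). Furthermore, \(|p(\pm l)|\leq e^{-c_2\rho^2/y}\) with an absolute \(c_2>0\) that does not depend on \(c_0\). By Lemma \ref{Gamma}(b), \(\log|p|\) is concave, and \(p(0)=1\). Therefore
\begin{equation}\label{ptail}
|p(t)|\leq\exp\Big\{-\frac{c_2\rho^2}{y}\,\frac{|t|}l\Big\},\qquad |t|\geq l.
\end{equation}
We now fix \(c_0\) so small that in addition \(2\pi\tan^2c_0\leq c_2\). Then \(\pi y\leq c_2\rho^2/(2y)\). On the two vertical sides \(|\cos\pi w|\geq1\), so by Lemma \ref{Gamma}(b) and (\ref{ptail}) they contribute at most
\[2y\,|h(z)|\,e^{-c_2\rho^2/y}\leq C\,|h(z)|\,e^{-\pi y}e^{-c\rho}.\]
As \(|B|\leq\pi\), this is within the error allowed in (\ref{Goal1}). Expanding \((1+e^{2\pi iw})^{-1}\), we find that the horizontal side contributes
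\begin{equation}\label{Horizontal}
2h(z)e^{i\pi z}\sum_{m=0}^\infty(-1)^me^{2\pi imz}\int_{\mathbb R}p(t)e^{2\pi imt}dt.
\end{equation}
For \(m=0\) the integral equals \(\sqrt{2\pi/B}\,(1+O(1/\rho))\), by Lemma \ref{Laplace}, (\ref{p}) and (\ref{ptail}). The last two estimates also give \(\int_{\mathbb R}|p(t)-e^{-\kappa t^2/2}|\,dt=O(y^{3/2}/\rho)\). Hence, uniformly in \(m\geq1\),
\[\int_{\mathbb R}p(t)e^{2\pi imt}dt=\sqrt{2y}\,e^{-2\pi m^2y}+O(y^{3/2}/\rho)=\sqrt{\frac{2\pi}B}\Big(e^{-2\pi m^2y}+O(y/\rho)\Big).\]
By (\ref{Local2}) we have \(e^{2\pi imz}=e^{-2\pi my}(e^{2im\chi}+O(my^2/\rho))\). The sum \(\sum_{m\geq1}my^2e^{-2\pi my}\) is bounded for \(y\geq1\), so (\ref{Horizontal}) equals
\[2h(z)e^{i\pi z}\sqrt{\frac{2\pi}B}\,\Big\{\sum_{m=0}^\infty(-1)^me^{-2\pi m(m+1)y}e^{2im\chi}+O(1/\rho)\Big\}.\]
By (\ref{Stirling}), (\ref{Svalue}) and (\ref{Local2}), the factor in front of the braces has argument \(\chi+O(1/\rho)\). Taking imaginary parts gives (\ref{Goal1}) with \(\chi'=\chi\).

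\medskip
\emph{Case 2: \(\theta_0+\beta<c_0\) and \(y<1\).} Now \(\kappa\) may be arbitrarily large, and we work with the sum in Lemma \ref{Gamma}(a). Let
\[\Psi(w)=-\log h(w)=\Phi(w)+R(w)-w\log x-\log c_\ast.\]
From (\ref{Local}) and \(\log x=\Re\Phi'(z)\) we obtain, for \(|w-u|\leq\rho/2\),
\[\Psi'(u)=O(\kappa/\rho),\qquad \Psi''(w)=\kappa\Big(1+O\Big(\frac{1+|w-u|}\rho\Big)\Big).\]
So the convex function \(\Psi\) attains its minimum over \([0,N]\) at a point \(v=u+O(1/\rho)\), and \(\Psi(u)-\Psi(v)=O(\kappa/\rho^2)\). For real \(t\) with \(|t-u|\leq1\), Taylor's formula in the vertical direction gives \(\log|h(t+iy)|=\log h(t)+\pi y/2+O(1/\rho)\). This proves (\ref{Goal3}) as well as
\begin{equation}\label{Mv}
M=h(v)\,e^{\pi y/2}\big(1+O(1/\rho)\big).
\end{equation}

Write \(v=k+\frac12+d\) with \(k\in\mathbb Z\) and \(|d|\leq\frac12\). We assume \(d\geq0\); for \(d<0\) replace \(m\) by \(-m\) in what follows. Put \(\alpha=\kappa/2\geq\pi/2\) and \(h_m=h(k+\frac12+m)/h(v)\). Then \(h_m=0\) unless \(0\leq k+m\leq n\), and
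\[\Sigma=(-1)^kh(v)\sum_{m\in\mathbb Z}(-1)^mh_m.\]
There is an absolute \(c_3>0\) such that for \(|m-d|\leq c_3\rho\)
\begin{equation}\label{hm}
h_m=\exp\big\{-\alpha(m-d)^2(1+\tau_m)\big\},\qquad |\tau_m|\leq\min\Big(\frac14,\frac{C(1+|m|)}\rho\Big).
\end{equation}
For the other \(m\), convexity of \(\Psi\) gives \(0\leq h_m\leq e^{-c\alpha\rho|m-d|}\).

We absorb the errors in the dominant terms into a shift of \(d\). By (\ref{hm}), \(h_0=e^{-\alpha d_0^2}\) and \(h_1=e^{-\alpha(1-d_1)^2}\), where \(d_0\) and \(d_1\) are both \(d+O(1/\rho)\). If \(d\leq\frac14\), put \(d'=d_0\) and \(\mathcal M=\{0\}\). If \(d>\frac14\), put \(\mathcal M=\{0,1\}\). In this case \(d_0,d_1\in[0,1]\), and both \(e^{-\alpha t^2}\) and \(-e^{-\alpha(1-t)^2}\) decrease on \([0,1]\). So there is a \(d'\) between \(d_0\) and \(d_1\) with
\[h_0-h_1=e^{-\alpha d'^2}-e^{-\alpha(1-d')^2}.\]
In either case \(d'=d+O(1/\rho)\), and the sums of \((-1)^mh_m\) and of \((-1)^me^{-\alpha(m-d')^2}\) over \(m\in\mathcal M\) coincide.

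For \(m\notin\mathcal M\) we have \(|m-d|\geq\frac34\). If also \(|m-d|\leq c_3\rho\), then (\ref{hm}) gives
\[\big|h_m-e^{-\alpha(m-d')^2}\big|\leq\frac{C\alpha(1+|m|)^3}\rho\,e^{-\frac34\alpha(m-d)^2}.\]
Since \((3/4)^3>1/4\), these bounds add up to \(O(e^{-\alpha/4}/\rho)\). The terms with \(|m-d|>c_3\rho\) contribute \(O(e^{-c\alpha\rho^2})\) to either series. With \(v'=k+\frac12+d'\), formula (\ref{Poisson}) now yields
\[\Sigma=h(v)\Big\{2\sqrt{2y}\,e^{-\pi y/2}\,\Theta(\pi v',y)+O\big(e^{-\pi/(8y)}/\rho\big)\Big\}.\]
By (\ref{sigma}), (\ref{Local2}) and (\ref{Mv}), this implies (\ref{Goal1}) with \(\chi'=\pi v'\).

\medskip
\emph{Case 3: \(\theta_0+\beta\geq c_0\).} Let \(\Lambda=|B|y^2\). By Lemma \ref{Saddle}(b) and (d) we have \(cK\leq\Lambda\leq\pi y\). Put \(\xi=\exp(-\frac i2\arg B)\), so that \(|\arg\xi|<\pi/4\). By (\ref{Koebe1}), Lemma \ref{Laplace} applies to \(f(t)=S(z)-S(z+\xi t)\) with \(\mu=|B|\) and \(L=y/2\). Let \(z_\pm=z\pm l\xi\). In the disc \(|w-z|\leq y/4\), Harnack's inequality gives \(\Im\Phi'\leq2\pi\), and so \(R=O(1/y)\) by Lemma \ref{Gamma}(d). Hence (\ref{Stirling}) gives
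\[\Im\int_{z_-}^{z_+}I(w)\,dw=2c_\ast e^{U(z)}\sqrt{\frac{2\pi}{|B|}}\,\big(\sin\chi+O(1/K)\big).\]
For \(|t|\leq1\) we have \(S(z+t)-S(z)=O(1/y)\), so \(M=c_\ast e^{U(z)+\pi y}(1+O(1/y))\). Since \(y\geq cK\), this proves (\ref{Goal2}), and also \(\Theta(\chi,y)=\sin\chi+O(1/K)\).

It remains to complete the segment \([z_-,z_+]\) to a path as in Lemma \ref{Gamma}(a) in such a way that the added pieces contribute
\begin{equation}\label{Negligible}
O\Big(c_\ast e^{U(z)}\,\frac y\Lambda\,e^{-c\Lambda}\Big).
\end{equation}
This suffices because \(y/\Lambda=(|B|\Lambda)^{-1/2}\). We shall also use that \(y/\Lambda\geq1/\pi\).

\emph{The paths of steepest descent.} Let \(D(w)=U(z)-U(w)\). By Lemma \ref{Laplace} we have \(D(z_\pm)\geq c\Lambda\), and by (\ref{Koebe1}) we have \(|D(w)|\leq6|B||w-z|^2\) for \(|w-z|\leq y/2\). So every \(w\in\HH\) with \(D(w)\geq\min D(z_\pm)\) satisfies \(|w-z|\geq cy\), and (\ref{Koebe2}) shows that \(|S'(w)|\geq c\Lambda/y\) at such points.

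Let \(s_0\geq1\) be an absolute constant, to be chosen shortly; we may assume \(y\geq2s_0\). Let \(\mathcal C_\pm\) be the solution of \(dw/d\tau=-\overline{S'(w)}/|S'(w)|\) that starts at \(z_\pm\) and is stopped when it first reaches the line \(s=s_0\). The parameter \(\tau\) is arc length and \(dD/d\tau=|S'|\). So the path meets no zero of \(S'\), and on it
\begin{equation}\label{Drop}
D(w)\geq c\Lambda\Big(1+\frac\tau y\Big)\geq c\,\frac\Lambda y\,|w-z|.
\end{equation}

To control \(R\), we claim that \(\Im\Phi'(w)\leq6\pi+12D(w)/s\) on \(\mathcal C_\pm\). Suppose that \(\Im\Phi'(w)>6\pi\). In the disc of radius \(s/2\) about \(w\), Harnack's inequality gives \(\Im\Phi'\geq\frac13\Im\Phi'(w)>2\pi\). So this disc does not contain \(z_\pm\), and in it \(|S'|\geq\Im\Phi'-\pi\geq\frac16\Im\Phi'(w)\). The path covers a length of at least \(s/2\) in the disc before it reaches \(w\). Hence \(D(w)\geq\frac s{12}\Im\Phi'(w)\), which proves the claim.

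By the claim and Lemma \ref{Gamma}(d), we can fix \(s_0\) so that \(|R|\leq1+D/2\) on \(\mathcal C_\pm\). Then
\begin{equation}\label{Ibound}
|I(w)|\leq Cc_\ast e^{U(z)-D(w)/2},\qquad w\in\mathcal C_\pm,
\end{equation}
and by (\ref{Drop}) the integrals over \(\mathcal C_\pm\) are of size (\ref{Negligible}).

\emph{The ends of the paths.} By Lemma \ref{Saddle}(c) the paths cannot meet the line \(\Re w=u\). So \(\mathcal C_-\) stays to its left and \(\mathcal C_+\) to its right.

Suppose first that one of the paths is never stopped. Then \(D\to\infty\) and hence \(w\to\infty\) along it. By (\ref{Us}) and Lemma \ref{Saddle}(a), its height decreases outside a bounded set, so it remains in a horizontal strip. In such a strip \(U(w)\sim-rt\log|t|\) as \(|t|\to\infty\), and therefore \(t\to+\infty\). So the path is \(\mathcal C_+\). By (\ref{Ibound}) and Lemma \ref{Gamma}(c), the integral over the vertical segment from \(w\) to the real axis tends to \(0\). Thus the whole of \(\mathcal C_+\) may be used in Lemma \ref{Gamma}(a), and nothing has to be added.

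Now suppose that \(\mathcal C_\pm\) is stopped at \(w_\pm=t_\pm+is_0\). By (\ref{Us}) and (\ref{Drop}),
\[U(t_\pm)\leq U(w_\pm)+\pi s_0<U(z).\]
By Lemma \ref{Saddle}(c), the point \(t_\pm\) does not lie between \(u\) and \(u^\ast\). Hence \(t_-<u^\ast\) and \(t_+>u^\ast\), respectively. If \(t_-\leq0\), we join \(t_-\) to \(w_-\) vertically. By Lemma \ref{Gamma}(c) and (\ref{Ibound}), this contributes (\ref{Negligible}). If \(t_->0\), then \(0<t_-<u^\ast\leq u\), and we use the polygon with vertices \(0,\,is_0,\,w_-\). Lemma \ref{Gamma}(b) and (d), Lemma \ref{Saddle}(c) and (\ref{Ibound}) give
\[|h(u^\ast+is_0)|\geq h(u^\ast)\geq c_\ast e^{U(z)},\qquad |h(w_-)|\leq Cc_\ast e^{U(z)-D(w_-)/2}.\]
By concavity and (\ref{Drop}), the slope of \(t\mapsto\log|h(t+is_0)|\) on \([0,t_-]\) is therefore at least
\[\frac{D(w_-)/2-C}{u-t_-}\geq c\,\frac\Lambda y.\]
On the polygon \(|\cos\pi w|\geq1\). So its horizontal side contributes \(O(|h(w_-)|\,y/\Lambda)\) and its vertical side \(O(|h(w_-)|)\), both of size (\ref{Negligible}). The right end is treated in the same way: we go down vertically if \(t_+\geq N\), and otherwise \(u\leq u^\ast<t_+<N\) and we use the polygon with vertices \(w_+,\,N+is_0,\,N\). This proves (\ref{Goal1}) with \(\chi'=\chi\) in the last case.
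\end{proof}

\begin{remark}
By Lemma \ref{Saddle}(a), \(y/\pi\) is the density of \(\cN\) with respect to \(\log x\), and this one number determines the shape of the oscillation. For \(y\geq1\), formula (\ref{PR2}) gives
\[F_n(x)=A(x)\big\{\sin\chi+O(K^{-1}+e^{-4\pi y})\big\}.\]
For small \(y\), formula (\ref{Poisson}) shows that \(\Theta\) consists of narrow Gaussian peaks of alternating sign.
\end{remark}

\begin{remark}
Fix \(r\) and the \(\nu_j\), let \(\varphi\) range over a compact subset of \((0,\frac\pi{r+1})\), and allow the constants to depend on these data. Put \(w=e^{i\varphi}\sin((r+1)\varphi)/\sin(r\varphi)\) and \(x=n^rw^{r+1}/(w-1)\). Then \(z=nw+O(1)\) and \(K\asymp y\asymp n\), so (\ref{PR2}) reads
\[F_n(x)=2\,n!\,x^{-1/2}\,\Im\Big[h(z)e^{i\pi z}\sqrt{2\pi/B}\,\big(1+O(1/n)\big)\Big].\]
Since \(S'(z)=0\) and \(S''=O(1/n)\) near \(z\), we may replace \(z\) by \(nw\). Stirling's formula then gives
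\[F_n(x)=\frac2{(2\pi)^{r/2}}\,\Re\bigg[\frac{e^{nrw}\,\big(1+O(1/n)\big)}{(nw)^{r/2+\nu_1+\cdots+\nu_r}(1-w)^n\sqrt{1-r(w-1)}}\bigg].\]
This is Theorem 3.1 of \cite{N} with the rate \(O(1/n)\).
\end{remark}

For square factors, the saddle point is given for every \(r\) by the trigonometric parameterization used in \cite{N}. For \(0<\varphi<\frac\pi{r+1}\) let
\[a=\frac{\sin(r+1)\varphi}{\sin r\varphi},\qquad b=\frac{\sin\varphi}{\sin r\varphi},\qquad V=1-\frac{(r+1)\varphi}\pi+\frac{ra\sin\varphi}\pi,\qquad Q=1-rb\,e^{i(r+1)\varphi}.\]
By Theorem 3.3 of \cite{N}, \(V\) is the Fuss-Catalan distribution function of order \(r\) at the point \(a^{r+1}/b\).

\begin{theorem}[Square factors]\label{Square}
Let \(\nu_1=\cdots=\nu_r=0\), and put
\[y=Na\sin\varphi,\qquad K=N\min(V,1-V),\qquad \chi=\pi NV+\tfrac12\big((r+2)\varphi-\pi-\arg Q\big).\]
If \(K\geq K_0\), then, with absolute implied constants,
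\[F_n\Big(N^r\frac{a^{r+1}}b\Big)=\frac{2\exp\big\{Nra\cos\varphi+\frac\pi{24y}+O\big(\frac1K+\frac r{K^3}\big)\big\}}{(2\pi Na)^{r/2}\,b^n\,|Q|^{1/2}}\;\Theta\Big(\chi+O\Big(\frac1K\Big),\,y\Big).\]
Suppose further that \(n\to\infty\), \(r/n\to\gamma\in[0,\infty]\) and \(V\to V_0\in(0,1)\). Then \(y\to\pi V_0/\gamma\in[0,\infty]\). In particular, \(\Theta(\cdot,y)\) converges uniformly to the sine function if and only if \(\gamma=0\).
\end{theorem}
\begin{proof}
The point \(z=Nae^{i\varphi}\) satisfies \(z-N=Nbe^{i(r+1)\varphi}\). So it solves (\ref{SE}) for \(x=N^ra^{r+1}/b\), with \(\theta_j=\varphi\), \(\beta=\pi-(r+1)\varphi\) and \(\cN=NV\). Moreover, \(B=NQ/(z(N-z))\), so \(|B|=|Q|/(Nab)\). The number \(\arg Q+\beta-\varphi\) lies in \((-3\pi/2,\pi)\) and is congruent modulo \(2\pi\) to \(\arg B\in(-\pi/2,\pi/2)\), so the two are equal. The formula now follows from Theorem \ref{PRA} and \(n!=\sqrt{2\pi/N}\,N^Ne^{-N}(1+O(1/N))\).

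For the second statement we may pass to subsequences. If \(r\) is constant, then \(\varphi\) converges to an interior point of its interval, and \(y\to\infty\). If \(r\to\infty\), we use
\[\pi V=\beta+\frac{ry}N,\qquad \frac{ry}N=\frac{r\sin\varphi\,\sin\beta}{\sin(\beta+\varphi)}.\]
If \(\beta\) converged to a point of \((0,\pi]\), these identities would give \(V\to1\). Hence \(\beta\to0\) and \(ry/N\to\pi V_0\). Finally, the coefficient of \(\sin3\chi\) in (\ref{DefTheta}) is \(-e^{-4\pi y}\), so \(\Theta(\cdot,y)\) tends uniformly to the sine exactly when \(y\to\infty\).
\end{proof}

We return to general parameters and consider the zeros. A theorem of Laguerre (see \cite{Titchmarsh}, Section 8.6) states the following: if a real polynomial \(\sum a_kx^k\) has only real zeros, and \(g\) is a real entire function of genus at most one with only negative zeros, then \(\sum g(k)a_kx^k\) has only real zeros. Applied to \((1-x)^n\), it shows that all zeros of \(F_n\) are real (for integer parameters this is Lemma 2.1 of \cite{N}). They are positive because the coefficients alternate in sign. We denote them by \(x_1\leq\cdots\leq x_n\).

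\begin{theorem}[Location of individual zeros]\label{Zeros}
There are absolute constants \(k_0\) and \(C\) such that for all \(n,r\in\mathbb N\), all real \(\nu_1,\ldots,\nu_r\geq0\) and all integers \(k\) with \(k_0\leq k\leq N-k_0\), the zero \(x_k\) lies in \((x_-,x_+)\) and satisfies
\[\Big|\cN(x_k)-\frac1{2\pi}\arg B(x_k)-k\Big|\leq\frac C{\min(k,N-k)}.\]
\end{theorem}
\begin{proof}
We enlarge \(K_0\) so that \(|\delta|<1\) and \(|\varepsilon|<\pi/4\) in Theorem \ref{PRA}. Fix \(n\) and an integer \(k\) with \(K_0\leq k+\frac12\leq N-K_0\), and define \(\hat x_k\) by \(\cN(\hat x_k)=k+\frac12\). Since \(|\arg B|<\pi/2\), at this point we have \(k\pi<\chi+\varepsilon<(k+1)\pi\). By (\ref{Triple}), the real zeros of \(\Theta(\cdot,y)\) are the multiples of \(\pi\). Hence \(F_n(\hat x_k)\neq0\) for every choice of \(r\) and the \(\nu_j\). Let \(Z\) be the number of zeros of \(F_n\) below \(\hat x_k\), counted with multiplicity. We show by a deformation of the parameters that \(Z=k\).

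The saddle point is a simple zero of \(S'\), and \(\cN\) is strictly increasing in \(x\). So \(\hat x_k\) depends continuously on \((\nu_1,\ldots,\nu_r)\). The zeros are real, depend continuously on these parameters, and never meet \(\hat x_k\). Thus \(Z\) does not depend on the \(\nu_j\).

Next we add a factor with parameter \(\nu\), replace \(x\) by \(\nu x\), and let \(\nu\to\infty\). After multiplication by \(\Gamma(\nu+1)\), the new polynomial converges coefficientwise to the old one. The saddle point equation changes by the term \(\log(1+z/\nu)\), and the expression for \(\pi\cN\) changes by \(y-\nu\arg(z+\nu)\). Both terms tend to \(0\) locally uniformly in \(z\). Hence the new point \(\hat x_k\), divided by \(\nu\), converges to the old one. So \(Z\) does not depend on \(r\) either.

We may therefore take all \(\nu_j=0\) and let \(r\to\infty\). At \(\hat x_k\) we have \(ry\leq\pi\cN\leq\pi N\), so \(y\to0\). By Lemma \ref{Saddle}(b) and (d), this forces \(\theta_0+\beta\leq\frac1{10}\) for large \(r\), and then \(z\to k+\frac12\) by Lemma \ref{Saddle}(e). From \(\hat x_k=|z|^{r+1}/|N-z|\) we obtain \(\hat x_k^{1/r}\to k+\frac12\). On the circle \(|x|=\hat x_k\), the moduli of the terms with indices \(m\) and \(m-1\) in (\ref{DefF}) have the ratio \((n-m+1)\hat x_k/m^{r+1}\). This ratio tends to \(\infty\) for \(m\leq k\) and to \(0\) for \(m>k\). For large \(r\) the term with index \(k\) thus dominates the sum of all the others, and Rouch\'e's theorem gives \(Z=k\).

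Now let \(k_0=K_0+1\) and \(k_0\leq k\leq N-k_0\). We have shown that \(\hat x_{k-1}<x_k<\hat x_k\). So Theorem \ref{PRA} applies at \(x_k\), with \(K\geq\min(k,N-k)-\frac12\) and \(|\chi+\varepsilon-k\pi|<\pi\). As \(F_n(x_k)=0\), it follows that \(\chi(x_k)+\varepsilon=k\pi\), which is the assertion.
\end{proof}

\begin{remark}
The order of the phase error in Theorems \ref{PRA} and \ref{Zeros} is best possible for a bound that covers all parameters. For \(r=1\) and \(\nu_1=0\), \(F_n\) is the Laguerre polynomial \(L_n^{(0)}\), and \(z=x/2+i\sqrt{Nx-x^2/4}\). For fixed \(k\) and \(n\to\infty\) we have \(4Nx_k\to j_k^2\), where \(j_k\) is the \(k\)-th positive zero of the Bessel function \(J_0\) (see \cite{Szego}, Section 8.1). At \(x_k\) this gives \(z\to ij_k/2\), \(\pi\cN\to j_k\) and \(\arg B\to-\pi/2\). By McMahon's expansion (see \cite{NIST}, Section 10.21),
\[\lim_{n\to\infty}\big(\chi(x_k)-k\pi\big)=j_k-\Big(k-\frac14\Big)\pi=\frac1{8\pi k}+O(k^{-2}).\]
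So the bound \(C/K\) for \(\varepsilon\) cannot be replaced by \(o(1/K)\).
\end{remark}

\end{document}
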